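# Reasoning on Schemata with Non-Monadic and Polynomial Definitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schemata of formulae over free datatypes are extended in two ways. Defined symbols may take several arguments, provided that recursion always decomposes the deepest ones. They may also compute values in an integral domain, which can be tested by polynomial disequations. A procedure is given that bounds the depth of a smallest model independently of the base theory. It is sound for all such schemata and terminates on two classes: *narrow* schemata, whose unfoldings contain only paths of bounded length, and *aligned* schemata, a syntactic class that expresses mirror images and search trees. On both classes, satisfiability is decidable whenever it is decidable for the base language with free symbols and the polynomial disequations that arise. The problem is $\mathbf F_{\varepsilon_0}$-hard for narrow schemata, and undecidable when paths are unbounded.

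## 1 Introduction

We study schemata whose recursive definitions relate several data structures and compute numbers from them. Take, for instance, binary trees of real numbers, built from $\mathit{leaf}$ and $\mathit{node}(l,a,r)$, and the definitions

$$\begin{aligned}
\mathit{mirror}(\mathit{node}(l,a,r),\mathit{node}(l',a',r')) &\to a=a'\wedge \mathit{mirror}(l,r')\wedge \mathit{mirror}(r,l')\\
\mathit{bst}(\mathit{node}(l,a,r)) &\to \mathit{bst}(l)\wedge \mathit{bst}(r)\wedge \mathit{All}_<(l,a)\wedge \mathit{All}_<(a,r).
\end{aligned}$$

Both predicates hold when all their arguments are leaves, and $\mathit{All}_<(x,y)$ says that every number in $x$ is smaller than every number in $y$. Let $z$ be a real constant, and let $[a<z]$ be $1$ if $a<z$ and $0$ otherwise. The following functions, all $0$ on a leaf, give two ways of counting the numbers below $z$:

$$\begin{aligned}
\mathit{less}(\mathit{node}(l,a,r)) &\to \mathit{less}(l)+[a<z]+\mathit{less}(r)\\
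\mathit{size}(\mathit{node}(l,a,r)) &\to \mathit{size}(l)+1+\mathit{size}(r)\\
\mathit{rank}(\mathit{node}(l,a,r)) &\to [a<z]\,(\mathit{size}(l)+1+\mathit{rank}(r))+(1-[a<z])\,\mathit{rank}(l).
\end{aligned}$$

The schema

$$\mathit{bst}(A)\wedge \mathit{mirror}(A,B)\wedge \mathit{rank}(A)-\mathit{less}(B)\not\simeq 0 \tag{1}$$

is unsatisfiable. For trees of any fixed shape, a solver for real arithmetic can verify this. The question is whether one can compute a depth beyond which no shape needs to be examined. We call such a depth a *cutoff*.

Echenim and Peltier [9] reduced the satisfiability of a class of schemata to that of finitely many formulae of an arbitrary base language. Their logic allows uninterpreted symbols on the data structures themselves, so that equal subterms cannot be treated independently. Its defined symbols, however, are predicates with one argument. They name the exchange of left and right subtrees and sortedness as properties beyond its reach, and leave non-monadic defined symbols as future work.

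This paper carries out that extension for free constructors, and adds recursive functions with polynomial right-hand sides. Two restrictions hold throughout. A rule must decompose exactly its deepest arguments, and computed numbers may only be tested by disequations. Disequations are what is needed to *prove* equations, as in (1). The results are the following.

- A cutoff valid in every base structure can be computed for every narrow or aligned schema (Theorems 1 and 3). The narrow class contains the schemata of [9] over free constructors, and the aligned class contains (1). Decidability therefore transfers to both classes from the base language, extended by free symbols and polynomial disequations (Corollary 1).
- Dropping either restriction makes the problem undecidable (Theorem 4). Among conditions on the graphs of unfoldings that are closed under subgraphs, a bound on the length of paths is exactly what makes cutoffs computable (Corollary 2).
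- Satisfiability of narrow schemata is $\mathbf F_{\varepsilon_0}$-hard. Peano arithmetic proves termination for each fixed bound on paths, but not for all bounds at once (Theorem 5).

The main difficulty is loop detection. To shorten a model, one replaces the subterms at some depth by subterms found further down. The replacement must not merge terms that an uninterpreted symbol distinguishes, and it must not falsify any arithmetic test met so far. These conditions accumulate without bound and need never repeat. We express all of them as the non-vanishing of one polynomial. Its coefficients depend on the model, but its degree has a syntactic bound. It turns out that the procedure only needs to guess the leading monomial of this polynomial modulo the earlier ones. It thus never consults the base theory, and disequations place no constraint on the structure of unfoldings.

### Related Work

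Three ideas come from [9]: instantiating the deepest parameters first, comparing layers, and transporting uninterpreted symbols along a map between terms. Barguñó et al. [2] use a similar pumping by height for tree automata with global constraints. Propositional schemata, including the undecidability caused by shifted indices, are studied in [1].

Hilbert's basis theorem decides equations between polynomial recursions on words and trees over a finite alphabet [3, 19]. Its equivariant form goes back to Cohen [5]. Ghosh and Lasota [11] extend it to ordered, well-structured sets of indeterminates, and Ghosh and Lopez [12] apply it to orbit-finite polynomial automata. Lemma 2 below is the leading-monomial argument of this line of work, with degree bounds in the spirit of Seidenberg [18]. What is new is its use on the pending calls of an unfolding, in the presence of an arbitrary base theory.

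The array property fragment [4] and the decidable fragment of STRAND [14] handle universal conditions such as sortedness through small models, but have no recursive numeric functions. Procedures for datatypes with folds [16, 21] need surjectivity or monotonicity assumptions, which we do not make. Narrow schemata over lists are related to alternating automata with one register [7]. Our lower bound uses the nested counter systems and the hierarchical names of Decker and Thoma [6]. That graphs without long paths are well-quasi-ordered is due to Ding [8].

The proofs are collected in the Appendix.

## 2 A Logic for Non-Monadic Schemata

Sorts are divided into *base sorts* and *inductive sorts*. There are finitely many *constructors*, each with an inductive result sort and arbitrary argument sorts. *Base symbols* are function and predicate symbols on base sorts. *Observers* are predicates, or functions with a base result sort, that have at least one inductive argument.

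**Definition 1.** A *base structure* $M$ interprets the base sorts and symbols, with a distinguished base sort $\mathtt{num}$ interpreted as an integral domain. An *interpretation over $M$* interprets each inductive sort as the set of finite constructor terms of that sort built on elements of $M$. It interprets the observers arbitrarily. Elements of $M$ have *depth* $0$, and $f(t_1,\dots,t_n)$ has depth $1+\max_i \mathrm{depth}(t_i)$, where $\max\emptyset=0$.

A *base expression* is a first-order formula, or a term of sort $\mathtt{num}$, built from base symbols and observers. Its inductive variables must be free and may occur only as arguments of observers. Terms may contain brackets $[\beta]$ as in the Introduction. A base expression is an *element expression* if it has no inductive variable. Otherwise it is a *level expression* if all its free variables are inductive.

There are finitely many *defined symbols*. Each is a predicate or a function with result sort $\mathtt{num}$, and has at least one inductive argument. A *call* is a defined symbol applied to variables.

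**Definition 2.** A *numeric expression* $e$ is a polynomial with integer coefficients in function calls, element terms, level terms and symbols $\kappa(x,y)$. Here $x,y$ are variables of the same sort, and $\kappa(x,y)$ is $1$ if they are equal and $0$ otherwise. A *formula* is built with $\wedge,\vee,\top,\bot$ from predicate calls, element formulae, level formulae, literals $x\simeq y$ and $x\not\simeq y$ between variables, and *tests* $e\not\simeq 0$.

We write $=$ for equality inside base expressions. It has the same meaning as $\simeq$, but the procedure treats the two differently.

**Definition 3.** For every defined symbol $h$, every nonempty set $S$ of its inductive argument positions, and every choice of constructors $f_i$ ($i\in S$) of the right sorts, there is one *rule*

$$h(u_1,\dots,u_n)\to \mathit{body}.$$

Here $u_i=f_i(\vec x_i)$ for $i\in S$, the other $u_i$ are variables, and no variable is repeated. The body is a formula or a numeric expression, according to the kind of $h$. Its level expressions are applied only to the terms $u_i$ with $i\in S$. Its other constituents are applied only to variables of the left-hand side.

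The rule defines $h$ on the tuples whose arguments of maximal depth are *exactly* those in $S$ and have the heads $f_i$. Rules that are not displayed have body $\bot$ or $0$.

Each recursive call decreases the maximal depth, so every interpretation determines the defined symbols uniquely. If a predicate does not depend on a test, its negation is defined by the dual rules.

**Definition 4.** A *schema* is a formula $\Phi$ without level expressions, together with its rules. Its free variables are its *parameters*. A *model over $M$* is an interpretation over $M$ with a valuation of the parameters that makes $\Phi$ true. Its *depth* is the greatest depth of a parameter. A number $N$ is a *cutoff* for $\Phi$ if, for every $M$, the existence of a model over $M$ implies the existence of a model over $M$ of depth at most $N$.

**Example 1.** The rule for $\mathit{mirror}$ may be extended by the level formula $\delta(\mathit{node}(l,a,r))=\delta'(\mathit{node}(l',a',r'))$, where $\delta,\delta'$ are observers. It then says that one labelled DAG is the mirror image of another.

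**Example 2.** On lists, take

$$\begin{aligned}
\mathit{nodup}(\mathit{cons}(a,l))&\to \mathit{notin}(l,a)\wedge \mathit{nodup}(l), & \mathit{notin}(\mathit{cons}(b,l),a)&\to a\not\simeq b\wedge \mathit{notin}(l,a),\\
\mathit{card}(\mathit{cons}(a,l))&\to \mathit{new}(l,a)+\mathit{card}(l), & \mathit{new}(\mathit{cons}(b,l),a)&\to (1-\kappa(a,b))\,\mathit{new}(l,a).
\end{aligned}$$

On the empty list both predicates hold, $\mathit{card}$ is $0$ and $\mathit{new}$ is $1$. Then $\mathit{card}$ counts distinct elements, and one can ask whether it equals the length on all lists satisfying $\mathit{nodup}$.

Equations between list-valued folds can also be expressed, in the manner of [19]. Represent a list $a_0\cdots a_{n-1}$ of reals by $(\xi^n,\sum_i a_i\xi^i)$, where $\xi$ is a free real constant. Concatenation is then polynomial, and two lists differ iff their representations differ for some $\xi$.

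We now define the first class on which the procedure terminates. Let $r$ be the greatest arity of a constructor.

**Definition 5.** A schema is *aligned* if its defined symbols can be divided into the following three kinds.

1. *Universal* predicates $\mathit{All}_\beta$, where $\beta(a,b)$ is an element formula. There is one for each pair of sorts that are not both base sorts. The rules are $\mathit{All}_\beta(u,v)\to\bigwedge \mathit{All}_\beta(x,y)$, where $x$ ranges over the variables of $u$ and $y$ over those of $v$. When $x$ and $y$ both have base sorts, $\mathit{All}_\beta(x,y)$ stands for $\beta(x,y)$ if the sorts fit, and for $\top$ otherwise.

2. *Existential* predicates. Their bodies are disjunctions of calls of existential predicates, element formulae, level formulae, literals $x\not\simeq y$ and $\top$.

3. *Parallel* symbols. Such a symbol $h$ has only inductive arguments, and carries a permutation $\sigma^h_i$ of $\{1,\dots,r\}$ for each argument position $i$. Its bodies contain no existential predicate, no $x\simeq y$ and no $\kappa$. A rule that leaves some argument undecomposed contains no call and no element expression. In any other rule, write $x_{i,p}$ for the $p$-th variable of $u_i$. For each call $h'(x_{i_1,p_1},\dots,x_{i_m,p_m})$ of a parallel symbol, there must be a permutation $\tau$ and an index $p$ such that
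$$\sigma^h_{i_t}=\sigma^{h'}_t\circ\tau\quad\text{and}\quad p_t=\sigma^h_{i_t}(p)\qquad(1\le t\le m).\tag{2}$$

Condition (2) says that the arguments are traversed together, each with its own fixed ordering of children. It always holds when $m=1$. Alignment is decidable by inspection of the rules.

**Example 3.** Schema (1) is aligned, also with the extension of Example 1. The symbol $\mathit{mirror}$ carries the identity and the transposition $(1\,3)$. The negation of $\mathit{mirror}$ is parallel, and the negations of $\mathit{bst}$ and $\mathit{All}_<$ are existential, so these properties may also be conclusions of conjectures. Sorted lists, heaps and trees without repeated elements are defined like $\mathit{bst}$.

Note that sortedness is stated here for elements stored in constructors, and by comparing all relevant pairs. The formulation considered in [9], which compares an observer at a node and at its child, remains excluded.

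## 3 Proof Procedure

The procedure unfolds a schema symbolically in order to find a cutoff.

An *item* consists of a *pattern* and a tuple of variables to which it is applied. The pattern is a defined symbol or one of the finitely many element expressions of the schema. An item is *numeric* if it has sort $\mathtt{num}$, and *logical* otherwise. Level expressions and literals $x\not\simeq y$ are not items.

A *case* of a formula is a disjunct of its disjunctive normal form, together with a value $0$ or $1$ for each $\kappa(x,y)$ in that disjunct. A case of a numeric expression is the expression with such a choice of values. A case *identifies* $x$ and $y$ if it contains $x\simeq y$ or gives $\kappa(x,y)$ the value $1$.

A *goal* is a finite set $V$ of variables with a finite set $\Gamma$ of items on $V$. It carries an integer $b$. A *layer* $L=(V,\Gamma,S)$ is a goal with a nonempty set $S\subseteq V$ of inductive variables, meant to be the deepest ones. The *slots* of $L$ are its variables and its numeric items.

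An *embedding* of $(V,\Gamma,S)$ into $(V',\Gamma',S')$ is a sort-preserving injection $\rho:V\to V'$ with $\rho(\Gamma)\subseteq\Gamma'$ and $\rho^{-1}(S')=S$. It maps slots injectively to slots, and embeddings compose.

Fix $c\ge1$ such that, in $\Phi$ and in each body, the degrees of the numeric expressions add up to at most $c$.

---

**Start.** Choose a case of $\Phi$. Let $V$ be the set of parameters and $\Gamma$ the set of items of the case. Merge the variables that the case identifies. Set $b=c$.

**Selection.** Choose a nonempty set $S$ of inductive variables of $V$.

**Weighting.** Fix a linear order on the slots. Choose a function $w$ from slots to $\mathbb N$ whose values add up to at most $b+|V|^2$.

**Loop.** Close the branch if an earlier layer, with weights $w'$, has an embedding $\rho$ into the current one that is increasing on slots and satisfies $w'(s)\le w(\rho(s))$ for every slot $s$.

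**Unfolding.** For each $x\in S$, choose a constructor $f_x$ of its sort and take fresh variables $\vec y_x$. Each call with an argument in $S$ matches one rule, in which exactly its arguments in $S$ are decomposed, as $f_x(\vec y_x)$. Choose a case of the instantiated body and replace the call by the items of that case. In $V$, replace $S$ by all the fresh variables. Merge the variables that the chosen cases identify. Replace $b$ by $c\,(b+|\Gamma|)$, where $\Gamma$ is the old set of items.

**Fig. 1.** The rules of the procedure

---

A *proof tree* is obtained by applying Start and then repeating the other four rules in order, for as long as possible. Wherever a rule says "choose", the tree has one child for each possibility, so it is finitely branching. Variables that occur in no item stay in $V$.

The only freedom in building a proof tree lies in the linear orders fixed by Weighting. There are finitely many at each node. Hence, if a finite proof tree exists, a search by increasing height finds one.

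**Example 4.** Let $\mathit{val}(0)\to0$ and $\mathit{val}(\mathrm{succ}(x))\to \mathit{val}(x)+1$, and consider $\prod_{n<100}(\mathit{val}(A)-n)\not\simeq0$ over the integers. Every layer consists of one variable $x$ and the item $\mathit{val}(x)$. Without weights, Loop would close the second layer, although the smallest model has depth $101$. With weights, there is a branch of $101$ layers on which the weight of $\mathit{val}(x)$ descends from $100$ to $0$.

We can now define the second class. The *graph* of a goal has vertex set $V$, with an edge between any two distinct variables that occur in a common item. The *graphs of a schema* are those of the goals derivable by Start, Selection and Unfolding.

**Definition 6.** A schema is *$k$-narrow* if none of its graphs contains a simple path with more than $k$ vertices. It is *narrow* if it is $k$-narrow for some $k$.

The procedure does not need to know $k$, or whether the schema is narrow.

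**Example 5.** If every item has at most one variable, the graphs have no edges. Up to auxiliary symbols, this covers the schemata of [9] over free constructors.

Suppose instead that every constructor has at most one inductive argument and that every item has at most one variable of a base sort, as in Example 2. With $n$ parameters, a goal has at most $n$ inductive variables, and they meet every edge. The schema is then $(2n+1)$-narrow.

## 4 Properties of the Proof Procedure

Soundness holds for every schema.

**Theorem 1.** *If $\Phi$ has a finite proof tree with at most $N$ layers on each branch, then $N$ is a cutoff for $\Phi$.*

Once a cutoff is known, the remaining work can be left to a solver for the base language. An *instance* of a base expression is obtained by replacing its free base variables by fresh constants, and each observer together with its inductive arguments by a fresh base symbol. A *base combination* for $\Phi$ is a positive Boolean combination of instances of its base formulae, disequations between fresh constants, and polynomial disequations on instances of its base terms. The last kind is needed only if the schema contains a test.

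**Theorem 2.** *From $\Phi$ and $N$ one can compute a base combination $\Phi_N$ such that, for every $M$, the schema $\Phi$ has a model over $M$ of depth at most $N$ iff $\Phi_N$ holds in some expansion of $M$ to the fresh symbols.*

The third property is termination.

**Theorem 3.** *Every narrow schema and every aligned schema has a finite proof tree.*

**Corollary 1.** *Consider a class of base structures and a class of schemata, each narrow or aligned. If satisfiability of their base combinations is decidable over these structures, then so is satisfiability of the schemata. If unsatisfiability of the base combinations is semi-decidable, then so is unsatisfiability of the schemata.*

For instance, narrow and aligned schemata with quantifier-free base expressions are decidable over the ordered field of reals. With arbitrary first-order base expressions, their unsatisfiability over all base structures is semi-decidable.

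We turn to the limits of these results.

**Theorem 4.** *Satisfiability is undecidable in each of the following settings:*

1. *schemata without base or numeric expressions whose graphs are disjoint unions of paths;*
2. *rules that decompose their arguments regardless of depth, even on natural numbers with two parameters and monadic predicates as the only observers;*
3. *formulae that may contain equations $e\simeq0$, even with $\mathtt{num}=\mathbb Z$ and one monadic defined function.*

**Corollary 2.** *Let $\mathcal G$ be a class of finite graphs closed under isomorphism and subgraphs. There is an algorithm that computes a cutoff for every schema whose graphs lie in $\mathcal G$ iff some path does not belong to $\mathcal G$.*

The last theorem uses the fast-growing complexity classes of [17].

**Theorem 5.** *Given $k$ and a $k$-narrow schema, deciding satisfiability over an infinite set of elements is $\mathbf F_{\varepsilon_0}$-hard, even without base or numeric expressions. For each fixed $k$, Peano arithmetic proves that every $k$-narrow schema has a finite proof tree. It does not prove this statement with $k$ universally quantified.*

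## 5 Conclusion

The reduction of schemata to finitely many base formulae does not depend on definitions being monadic. For narrow and aligned schemata over free constructors, it extends to relations defined by recursion on their deepest arguments and to equational conjectures about polynomial recursive functions. The cutoff is the same for every base theory.

Several questions remain. We have not treated the non-free constructors that [9] admits. We give no uniform upper bound matching Theorem 5, and no complexity bound for aligned schemata. Finally, the procedure enumerates all possible weights. An implementation would need to compute with the actual polynomials instead.

## A Proof of Theorem 1

Fix $M$ and a model $(I,\nu)$ of $\Phi$ over $M$ of least depth $H$. We may assume $H\ge1$. Put $h_l=H-l$.

**The layers of the model.** We follow the model through Start, Selection and Unfolding. At each step we select the variables of greatest depth and choose their actual head constructors. We extend $\nu$ to the fresh variables by the actual arguments. We choose true cases, with the actual values of the symbols $\kappa$. Only variables with equal values are then merged.

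A term of depth $h>1$ has an argument of depth $h-1$, and fresh variables are kept even if they occur in no item. We therefore obtain layers $L_l=(V_l,\Gamma_l,S_l)$, with integers $b_l$, for $0\le l<H$, such that:

- the logical items of $\Gamma_l$ are true in $(I,\nu)$;
- for $x\in V_l$, the depth of $\nu(x)$ is at most $h_l$, with equality iff $x\in S_l$.

By *step $l$* we mean the unfolding that leads from $L_l$ to $L_{l+1}$.

**The polynomials.** Let $F$ be an infinite field containing the domain of $\mathtt{num}$. Let $R_l$ be the polynomial ring over $F$ with one indeterminate $X_s$ for each slot $s$ of $L_l$.

Let $e$ be a numeric expression of a case chosen at step $l$. Define $\hat e\in R_{l+1}$ by replacing each item by its indeterminate (after merging), each level term by its value in $(I,\nu)$, and each $\kappa$ by its chosen value. Expressions in the case chosen by Start give elements of $R_0$ in the same way.

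For a numeric item $s\in\Gamma_l$, let $\theta_l(X_s)$ be $\hat e$ if $s$ is unfolded with body $e$, and the indeterminate of $s$ after merging otherwise. Extend $\theta_l$ to polynomials by substitution. Define

$$E_0=\prod\hat e,\qquad E_{l+1}=\theta_l(E_l)\prod\hat e,$$

where the products range over the tests $e\not\simeq0$ in the cases chosen by Start and at step $l$, respectively. Finally, let

$$P_l=E_l\prod_{\substack{x,y\in V_l\\ \nu(x)\ne\nu(y)}}(X_x-X_y).$$

We have $\deg E_0\le c$ and $\deg E_{l+1}\le c\deg E_l+c|\Gamma_l|$. Hence

$$\deg P_l\le b_l+|V_l|^2.\tag{3}$$

Choose an injection $\iota$ into $F$ of the finitely many values taken by $\nu$. Let $p_l$ be the point that assigns $\iota(\nu(x))$ to each variable $x\in V_l$, and to each numeric item its value in $(I,\nu)$. By the rules, the value of $\theta_l(X_s)$ at $p_{l+1}$ equals that of $X_s$ at $p_l$. All chosen tests are true, so by induction

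$$P_l(p_l)\ne0.\tag{4}$$

An embedding $\rho$ of $L_i$ into $L_j$ acts on polynomials by $X_s\mapsto X_{\rho(s)}$.

**Lemma 1.** *If $i<j<H$ and $\rho$ embeds $L_i$ into $L_j$, then $(\rho P_i)(p_j)=0$.*

*Proof.* Suppose not, and put $d=j-i$. We construct a model over $M$ of depth $H-d$.

Define $\mu(x)=\nu(\rho(x))$ for $x\in V_i$. Extend $\mu$ backwards through steps $i-1,\dots,0$ and Start: merged variables receive the same value, and $\mu(x)=f_x(\mu(\vec y_x))$ for $x\in S_l$ with $l<i$. We claim that for $l\le i$ and $x,y\in V_l$:

(a) the depth of $\mu(x)$ is at most $h_l-d$, with equality iff $x\in S_l$;

(b) $\mu(x)=\mu(y)$ implies $\nu(x)=\nu(y)$.

For $l=i$, claim (a) holds because $\rho^{-1}(S_j)=S_i$ and $h_j=h_i-d$. If $\nu(x)\neq\nu(y)$, then $X_x-X_y$ divides $P_i$. Its image under $\rho$ does not vanish at $p_j$, so $\mu(x)\ne\mu(y)$. This gives (b).

Let $l<i$ and assume both claims for $l+1$. A variable outside $S_l$ survives in $V_{l+1}$, up to merging, so its depth under $\mu$ is at most $h_{l+1}-d$. If $x\in S_l$, then $\nu(x)$ has depth $h_l\ge2$. Hence one of the $\vec y_x$ belongs to $S_{l+1}$, up to merging, and $\mu(x)$ has depth exactly $h_{l+1}-d+1=h_l-d$. This proves (a).

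Now suppose $\mu(x)=\mu(y)$. By (a), both or neither of $x,y$ lie in $S_l$. If neither does, the induction hypothesis applies to $x$ and $y$. If both do, then $f_x=f_y$, and the hypothesis applies to their arguments. This proves (b).

Define a sort-preserving map $\lambda$ on values by

$$\lambda(\mu(x))=\nu(x)\qquad(l<i,\ x\in S_l),$$

and let $\lambda$ be the identity elsewhere. It is well defined by (a) for distinct $l$, and by (b) for equal $l$. By (a), it fixes every value of depth at most $h_j$.

Let $J$ be the interpretation over $M$ in which each observer $\delta$ is given by

$$\delta^J(v_1,\dots,v_n)=\delta^I(\lambda(v_1),\dots,\lambda(v_n)).$$

It has two properties. First, for $l<i$, a level expression on variables of $S_l$ has the same value in $(J,\mu)$ as in $(I,\nu)$, because inductive variables occur in it only as arguments of observers. Second, by induction on depth, $I$ and $J$ agree on all defined symbols at arguments of depth at most $h_j$. Element expressions depend only on $M$.

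Let $q_l$ assign to each numeric item of $\Gamma_l$ its value in $(J,\mu)$. We show by downward induction on $l\le i$:

(c) the logical items of $\Gamma_l$ are true in $(J,\mu)$, and $E_l(q_l)\ne0$.

By the second property, each item $s\in\Gamma_i$ has in $(J,\mu)$ the value that $\rho(s)\in\Gamma_j$ has in $(I,\nu)$. So the logical items are true, and $E_i(q_i)=(\rho E_i)(p_j)\neq0$.

Let $l<i$ and assume (c) for $l+1$. By (a), each call unfolded at step $l$ is governed under $\mu$ by the same rule as under $\nu$. Consider its chosen case in $(J,\mu)$.

- Its logical items are true by the induction hypothesis.
- Its equations, and its symbols $\kappa$ with value $1$, are correct because the variables were merged.
- Its literals $x\not\simeq y$, and its symbols $\kappa$ with value $0$, are correct by (b).
- Its level expressions keep their values by the first property.

It follows that each numeric expression $e$ of the case has value $\hat e(q_{l+1})$. Since $E_{l+1}(q_{l+1})\ne0$, all its factors are nonzero at $q_{l+1}$. Thus all chosen tests are true, and $E_l(q_l)=\theta_l(E_l)(q_{l+1})\ne0$. Every unfolded predicate call is therefore true. The other logical items survive in $\Gamma_{l+1}$. This proves (c).

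The same argument applies to the case chosen by Start. So $(J,\mu)$ is a model of $\Phi$. Its depth is $H-d$ by (a), contrary to the choice of $H$. ∎

Let $\mathfrak a_j\subseteq R_j$ be the ideal generated by all $\rho P_i$, where $i<j$ and $\rho$ embeds $L_i$ into $L_j$. By Lemma 1, every member of $\mathfrak a_j$ vanishes at $p_j$. By (4), $P_j\notin\mathfrak a_j$.

Given a linear order on the slots of $L_j$, order the monomials of $R_j$ by degree and then lexicographically. The coset $P_j+\mathfrak a_j$ does not contain $0$. Choose in it a polynomial $Q_j$ whose leading monomial is least, and let $w_j$ be the exponent vector of that monomial. Since $\deg Q_j\le\deg P_j$, inequality (3) shows that Weighting may choose $w_j$.

**Lemma 2.** *Whatever orders are given, there are no $i<j$ and no embedding $\rho$ of $L_i$ into $L_j$ that is increasing on slots and satisfies $w_i(s)\le w_j(\rho(s))$ for all $s$.*

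*Proof.* Suppose that $\rho$ exists. We have $\rho P_i\in\mathfrak a_j$, and $\rho(\mathfrak a_i)\subseteq\mathfrak a_j$ because embeddings compose. Hence $\rho Q_i\in\mathfrak a_j$.

Since $\rho$ is increasing, it preserves the order of monomials. The leading monomial of $\rho Q_i$ is therefore the image of that of $Q_i$, and it divides the leading monomial of $Q_j$. Subtracting a suitable multiple of $\rho Q_i$ from $Q_j$ gives a member of $P_j+\mathfrak a_j$ that is zero or has a smaller leading monomial. Both are impossible. ∎

### Main proof

The layers $L_l$, the polynomials $P_l$ and the ideals $\mathfrak a_l$ do not depend on orders or weights. Descend the given proof tree, following the choices of the model. At $L_j$, take the order fixed by the tree and the corresponding weights $w_j$. By Lemma 2, Loop never applies. The tree thus has a branch with at least $H$ layers, so $H\le N$. ∎

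## B Proof of Theorem 2

Assign to each parameter a term of depth at most $N$, built from constructors and fresh constants of base sorts. Up to renaming the constants, there are finitely many such assignments. Every valuation of depth at most $N$ arises from one of them with distinct constants denoting distinct elements.

Fix an assignment and assume this distinctness. Depths and equalities of terms can then be read off syntactically. We can therefore rewrite all calls by the rules and evaluate all occurrences of $\kappa$, $x\simeq y$ and $x\not\simeq y$. In the result, inductive terms occur only as arguments of observers.

Replace each observer $\delta$ with inductive arguments $\vec t$ by a fresh base symbol $\delta_{\vec t}$ on its remaining arguments. Distinct tuples $\vec t$ denote distinct values, so every interpretation of these symbols comes from an interpretation of the observers. Add the disequations between distinct constants of the same sort. The disjunction of the resulting formulae, over all assignments, is $\Phi_N$. ∎

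## C Proof of Theorem 3

We use Kruskal's theorem [13] in the following form. In every infinite sequence of finite ordered trees labelled in a well-quasi-order, some tree has an injective map into a later one that preserves least common ancestors and left-to-right order and does not decrease labels.

For each of the two classes, we associate with every layer of a branch an ordered tree, labelled in a finite set that depends only on the schema. Each slot has a *home*, which is a node of this tree. The label of a node describes the slots whose home it is.

In Weighting, we order the slots by the preorder of their homes, and within one home by a fixed order on their descriptions. We then add to each label the vector of the weights of its slots. Extended labels are compared by requiring equal original labels and comparing the vectors componentwise. This is a well-quasi-order by Dickson's lemma. A *tree map* is a map as in Kruskal's theorem for these extended labels.

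**Lemma 3.** *For a $k$-narrow schema, the trees can be chosen so that every tree map induces an embedding satisfying the condition of Loop.*

*Proof.* Take a depth-first search forest of the graph of the layer, and add a root above it. Each branch of the forest is a path of the graph, so it has at most $k$ vertices. Every edge of the graph joins a vertex to one of its ancestors. The variables of an item are pairwise adjacent, so they lie on one branch.

The home of an item is its lowest variable, or the root if it has none. A variable is its own home. The label of a node records its distance from the root, its sort, and whether it belongs to $S$. It also lists the items with that home, each variable being described by its distance from the root. There are finitely many such labels.

A tree map preserves distances from the root, hence also the parent relation. Its restriction $\rho$ to variables is injective and respects sorts and $S$. It sends an item with home $v$ to the item with the same description at the image of $v$. So $\rho$ is an embedding. It is increasing on slots and does not decrease weights. ∎

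**Lemma 4.** *The same holds for an aligned schema.*

*Proof.* Fix a layer and the branch leading to it. We consider all variables created on this branch, including those already unfolded.

*Addresses.* No variables are merged after Start. Give each variable $A$ of the first goal the address $(A,\epsilon)$. If $x$ has address $(A,u)$, its $p$-th fresh variable is a *child* of $x$ and has address $(A,up)$. We call $u$ the *position* of $x$, and count $x$ among its own ancestors.

Permutations of $\{1,\dots,r\}$ act on positions letter by letter. For every call $h(y_1,\dots,y_n)$ of a parallel symbol, there is a word $u$ such that each $y_i$ has position $\sigma_i^h(u)$. Initially $u=\epsilon$ works. By (2), if $u$ works for a call, then $\tau(up)$ works for a call in its body.

*The tree.* Let $\bar u$ be the lexicographically least image of $u$ under a permutation. If $u'$ is a prefix of $u$, then $\overline{u'}$ is a prefix of $\bar u$. The home of a variable at position $u$ is $\bar u$ if the variable is inductive or $u=\epsilon$. Otherwise it is the home of its parent. The homes form a prefix-closed set $W$, which is our tree, ordered lexicographically.

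*The items.* Say that $(x,y)$ is *$\beta$-linked* if Start or a rule of a parallel symbol has produced $\mathit{All}_\beta(x_0,y_0)$ for ancestors $x_0$ of $x$ and $y_0$ of $y$. By induction along the branch, $\Gamma$ is the union of three sets.

- *Local items* are calls of parallel symbols, and element expressions produced by Start or by rules of parallel symbols. All variables of a local item have the same home, by the property of positions above. We take this as the home of the item, and take $\epsilon$ if it has no variable. Every numeric item is local.
- *Universal items* are all the $\mathit{All}_\beta(x,y)$, other than $\top$, such that $x,y\in V$ and $(x,y)$ is $\beta$-linked.
- *Existential items* descend from the existential calls of the first goal. Each such call has at most one descendant in $\Gamma$, and we number these items by the calls they come from.

*The labels.* A *name* is a triple $(A,\sigma,\pi)$, where $A$ is a variable of the first goal, $\sigma$ is a permutation, and $\pi\in\{\epsilon,1,\dots,r\}$. At a node $v$, it denotes the variable with address $(A,\sigma(v\pi))$, if one has been created. Every variable has a name at its home. The label of $v$ records:

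- whether $v=\epsilon$, and the set of $p$ with $vp\in W$;
- which names denote a variable, and which denote the same one;
- for each named variable, its sort, whether its home is $v$, and whether it lies in $V$ and in $S$;
- which pairs of named variables are $\beta$-linked, for each $\beta$;
- the local items with home $v$, written with names;
- the patterns of the numbered existential items, and which of their argument places are occupied by each named variable.

There are finitely many labels.

*The embedding.* Let $\eta$ be a tree map. A node and its image have children in the same directions. Since $\eta$ preserves least common ancestors and order,

$$\text{if $vp$ is a prefix of $v'$, then $\eta(v)p$ is a prefix of $\eta(v')$.}\tag{5}$$

For $x\in V$ with home $v$, let $\rho(x)$ be the variable that has at $\eta(v)$ the names that $x$ has at $v$. Equality of labels shows that $\rho$ is well defined and injective, respects sorts and $S$, and preserves local and existential items. It is increasing on slots and does not decrease weights. It remains to show that it preserves links.

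Let $x,y\in V$ be $\beta$-linked through $x_0,y_0$, and let $v$ be the longest common prefix of their homes. We define an ancestor $x^*$ of $x$ that has a name at $v$. If the home of $x$ is $v$, put $x^*=x$. Otherwise its home has a prefix $vp$. In that case, take a name $(A,\sigma,\pi)$ of $x$ at its home, and let $x^*$ be the variable named $(A,\sigma,p)$ at $v$. This is the ancestor of $x$ whose position has length $|v|+1$. Define $y^*$ likewise.

Either $x_0$ and $y_0$ have empty positions, or their parents are arguments of one parallel call. In the second case, the common home of the parents is a prefix of the homes of both $x$ and $y$, hence of $v$. In both cases, the positions of $x_0,y_0$ have length at most $|v|+1$. So $x_0,y_0$ are ancestors of $x^*,y^*$, and $(x^*,y^*)$ is $\beta$-linked.

By equality of labels, the variables with the same names at $\eta(v)$ are $\beta$-linked. By (5), they are ancestors of $\rho(x)$ and $\rho(y)$. Hence $(\rho(x),\rho(y))$ is $\beta$-linked, and $\rho$ preserves universal items. ∎

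### Main proof

Build the proof tree with the orders described above. It is finitely branching, so if it were infinite it would have an infinite branch, by König's lemma. Kruskal's theorem gives a tree map from one layer of this branch to a later one. By Lemma 3 or Lemma 4, Loop closes the branch at the later layer, a contradiction. ∎

## D Proof of Theorem 4 and Corollary 2

We use the following tiling problem. The input is an alphabet $T$, a relation $C\subseteq T\times T$, and a regular language $R\subseteq T^+$ with two disjoint regular subsets $R_{\rm top}$ and $R_{\rm bot}$. A solution is a sequence of words $w_1,\dots,w_m\in R$ of equal length, with $w_1\in R_{\rm top}$ and $w_m\in R_{\rm bot}$, such that corresponding letters of $w_i$ and $w_{i+1}$ are related by $C$. Existence of a solution is undecidable: each word can encode two successive configurations of a Turing machine.

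**(1)** Represent words by a constant $\mathit{nil}$ and one unary constructor for each letter. Represent lists of words by constructors $\mathit{cons}(y,l)$ and $\mathit{end}(z)$, where $y,z$ are words. Finite automata give monadic predicates $\mathit{row}$, $\mathit{top}$ and $\mathit{bot}$ for the three languages. Take $\Phi=\mathit{top}(B)\wedge \mathit{run}(A,B)$, with

$$\begin{aligned}
\mathit{run}(\mathit{cons}(y,l),x)&\to \mathit{step}(x,y)\wedge \mathit{row}(y)\wedge \mathit{run}(l,y), & \mathit{run}(\mathit{end}(z),x)&\to \mathit{bot}(x),\\
\mathit{step}(a(x),b(y))&\to \mathit{step}(x,y)\quad\text{for }(a,b)\in C, & \mathit{step}(\mathit{nil},\mathit{nil})&\to\top.
\end{aligned}$$

A model yields a solution. Conversely, a solution yields a model: choose $z$ deeper than all the $w_i$, so that the displayed rules for $\mathit{run}$ apply.

While a call of $\mathit{run}$ is pending, the graph is a path of word variables ending in the list variable. All undisplayed rules have body $\bot$. So the calls of $\mathit{step}$ allow the words of the path to be unfolded only all together, and the call of $\mathit{run}$ forbids this. Once $\mathit{run}$ has disappeared, unfolding these words reproduces the path or removes it. Every graph is thus a path together with isolated vertices.

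**(2)** Use one observer for each letter of $T\cup\{\#,\natural\}$. A monadic predicate checks that each of $A,A-1,\dots,0$ carries exactly one letter, and that the resulting word lies in $\#R_{\rm top}\natural(R\#)^*R_{\rm bot}\#$. Another checks that $B$ carries $\natural$.

Let $\beta(x,y)$ say that the letters at $x$ and $y$ are both in $\{\#,\natural\}$ or are related by $C$. Add the conjunct $g(A,B)$, where $g(0,y)$ is false and the following rules apply regardless of depth:

$$g(\mathrm{succ}(x),\mathrm{succ}(y))\to\beta(\mathrm{succ}(x),\mathrm{succ}(y))\wedge g(x,y),\qquad g(\mathrm{succ}(x),0)\to\beta(\mathrm{succ}(x),0).$$

Then $g(A,B)$ says that $B<A$ and that $\beta(A-t,B-t)$ holds for all $t\le B$. Since $B$ carries $\natural$, the distance $A-B$ is one more than the length of the first row. So the schema says exactly that all rows have this length and form a solution.

**(3)** For an integer polynomial $P$, the formula $P(\mathit{val}(A_1),\dots,\mathit{val}(A_n))\simeq0$ is satisfiable iff $P$ has a root in $\mathbb N^n$. This is undecidable [15]. ∎

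For Corollary 2, suppose that $\mathcal G$ omits the path with $k+1$ vertices. Since $\mathcal G$ is closed under subgraphs, every schema with graphs in $\mathcal G$ is $k$-narrow, and Theorems 1 and 3 apply. If $\mathcal G$ contains all paths, it contains all the graphs in (1). Computable cutoffs would then decide those schemata by exhaustive search. ∎

## E Proof of Theorem 5

A *nested counter system* of height $k$ has a finite set of states and finitely many transitions

$$t=((p_0,\dots,p_i),(p'_0,\dots,p'_j)),\qquad i,j\le k.$$

Its configurations are unordered trees of height at most $k$, labelled by states. The transition $t$ applies to a path from the root labelled $p_0,\dots,p_i$. If $j<i$, it deletes the subtree at node $j+1$ of the path. If $j>i$, it extends the path by new nodes. It then labels the path $p'_0,\dots,p'_j$.

The *coverability problem* asks whether, from a given configuration, one can reach a configuration that yields a given target by deletion of subtrees. With $k$ part of the input, it is $\mathbf F_{\varepsilon_0}$-complete [6, Theorem 2].

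We may assume that the initial configuration and the target are single nodes $q_{\rm in}$ and $q_{\rm f}$. Indeed, auxiliary transitions can build the initial tree at the start and mark a copy of the target at the end. They are sequenced by fresh root states and use a fresh state for each node.

**Lemma 5.** *Coverability at height $k$ reduces to satisfiability of $2^{k+1}$-narrow schemata without base or numeric expressions, over an infinite set of elements.*

*Proof.* We address a node at distance $m$ from the root by a sequence of $m$ elements, extending the address of its parent. *Histories* form an inductive sort, with a constant $\mathit{start}$ and a constructor $t(l,a_1,\dots,a_k)$ for each transition $t$. The latter records that, after history $l$, the transition $t$ was applied along the addresses given by the prefixes of $\vec a$.

The predicate $\mathit{St}^m_q(l,y_1,\dots,y_m)$ says that after $l$ the node with address $\vec y$ exists and has state $q$. On $\mathit{start}$, it holds iff $m=0$ and $q=q_{\rm in}$. Its other rules are

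$$\mathit{St}^m_q(t(l,\vec a),\vec y)\to\bigvee_{n=0}^m\big(y_1\simeq a_1\wedge\dots\wedge y_n\simeq a_n\wedge y_{n+1}\not\simeq a_{n+1}\wedge\psi_n\big).$$

The disequation is omitted when $n=m$, and $\psi_n$ is given by the first applicable clause below:

- if $n=m\le j$, it is $\top$ when $q=p'_m$ and $\bot$ otherwise;
- if $i\ne j$ and $n>\min(i,j)$, it is $\bot$;
- otherwise it is $\mathit{St}^m_q(l,\vec y)$.

Add the rules

$$\mathit{Ok}(\mathit{start})\to\top,\qquad \mathit{Ok}(t(l,\vec a))\to \mathit{Ok}(l)\wedge\bigwedge_{m\le i}\mathit{St}^m_{p_m}(l,a_1,\dots,a_m),$$

and take $\Phi=\mathit{Ok}(A)\wedge \mathit{St}^0_{q_{\rm f}}(A)$.

Every run is described by a history satisfying $\mathit{Ok}$, if fresh elements are used for new nodes. Conversely, such a history describes a run, except that creating a node at an address already in use first erases the subtree there. Erasing subtrees never enables a transition, so it does not help to reach $q_{\rm f}$. Hence $\Phi$ is satisfiable iff the target is coverable.

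It remains to bound the paths. A goal has at most one history variable. Its element variables form a forest with at most $k$ levels, in which $a_{n+1}$ is a child of $a_n$, and the element arguments of each call form a path from a root. This invariant survives merging, because a case identifies $y_n$ with $a_n$ only if it also identifies their parents.

Place the history variable above the forest. Every edge of the graph then joins a vertex to an ancestor in a forest with at most $k+1$ levels. A simple path lies in one tree of this forest, and removing the root of that tree leaves at most two paths, each in a tree with fewer levels. By induction, a simple path has fewer than $2^{k+1}$ vertices. ∎

### Main proof

Hardness follows from Lemma 5.

For fixed $k$, the trees of Lemma 3 have bounded height and the required tree maps preserve the parent relation. Kruskal's theorem can then be replaced by $k$ applications of Higman's lemma. The system $\mathrm{ACA}_0$ proves Higman's lemma, König's lemma and Ramsey's theorem for pairs, which gives closure of well-quasi-orders under products [20]. It therefore proves the arithmetical statement that every $k$-narrow schema has a finite proof tree. So does Peano arithmetic, over which $\mathrm{ACA}_0$ is conservative [20].

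Suppose that Peano arithmetic proved the statement for all $k$. Consider the function that maps $(\Phi,k)$ to the least code of either a finite proof tree for $\Phi$ or a derivation of a goal whose graph has a path with more than $k$ vertices. This function would be provably total, hence bounded by a fast-growing function $F_\alpha$ with $\alpha<\varepsilon_0$ [10].

By Theorem 1, the same bound would apply to cutoffs of the schemata of Lemma 5. Exhaustive search up to a cutoff takes time elementary in the cutoff and the size of the schema. Coverability would thus be decidable in time bounded by $F_\gamma$ for some $\gamma<\varepsilon_0$. This contradicts its $\mathbf F_{\varepsilon_0}$-hardness, by the strictness of the fast-growing hierarchy [17]. ∎
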